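# The Price of Distribution Shift: Optimal Tree Search with a Pre-trained Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search (TS) can improve a pre-trained agent at inference time, but it consults the value function at states where that function was never trained. Hallak et al. (2021) traced the resulting failures to a larger error variance off-policy and proposed a Bellman-error penalty. We determine how much the best possible correction can recover, and at what computational cost. We consider deterministic problems with $A$ actions and effective horizon $H$. Value errors are independent Gaussians. Their standard deviation is $\sigma_o$ after $\tau$ consecutive on-policy actions, and is unknown, state-dependent and arbitrarily large elsewhere. With a large budget of $N$ queries per step and $H\gg\log N$, we prove that the minimax loss is

$$\frac23\cdot\frac{(A-1)^{3/2}}{(A+1)^{1/2}}\cdot\frac{\sigma_oH}{\log N},$$

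where the constant is exact up to an additive $1/\tau+o(1)$. The off-policy variance does not appear. The upper bound is attained by a parallel beam search that knows none of the variances. It scores a path by the mean of its multi-step value estimates minus about $\sqrt{A^2-1}$ times their standard deviation. The lower bound holds for every adaptive search. Without distribution shift, the constant drops to $\frac{\sqrt2}{3}(\log A)^{3/2}$.

## 1 Introduction

Given a simulator and a trained value network, TS offers a way to obtain a better agent without further training. Hallak et al. [1] found that it often produces a worse one. The network is unreliable away from its training distribution, and maximizing over many leaves selects its largest errors. Their Bellman-Corrected Tree Search (BCTS) penalizes departures from the trained policy, and their Batch-BFS expands the tree in parallel.

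The analysis of BCTS concerns a single decision. It allows two noise levels and assumes that all leaves on the same side of the first action have the same true value. Later work shows that overestimation also harms beam search in language models [2, 3]. These results leave a basic question unanswered: if the network is accurate only on-policy, how well can any search do over a whole trajectory?

Existing tools suggest a pessimistic answer. Standard lookahead bounds scale with the largest error in the tree [4, 5], and a confidence bound needs the variance at each state. That variance is hard to estimate, because a fixed network gives only one sample per state.

We show that the largest error is irrelevant. Along an on-policy path, all multi-step estimates have the same mean and fluctuate little. A poor path can imitate this only if its errors are large and also agree with one another. No choice of variances makes that likely enough to defeat a suitable penalty on their disagreement. We then show that no algorithm, including Monte-Carlo TS, best-first search and backtracking, has a better worst-case guarantee than beam search with this penalty, apart from the $1/\tau$ term in the constant.

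**Our Contributions.** (1) We derive an off-policy correction that is valid for arbitrary unknown variances. (2) We build it into Studentized Beam Search (SBS), whose loss depends only on the on-policy noise, for arbitrary bounded rewards. (3) We prove a lower bound for all adaptive searches that matches in rate, and also in constant as $\tau$ grows. (4) We find the exact constant without distribution shift, which isolates the price of the shift.

## 2 Preliminaries

Consider a deterministic Markov decision process with $A\ge2$ actions, rewards $r\in[0,1]$, discount factor $\gamma$ and initial state $s_0$. Let $H=1/(1-\gamma)$. We assume that distinct action sequences reach distinct states. A *node* is a sequence $x=(a_0,\dots,a_t)$, and its depth is $|x|=t+1$.

A network $\hat Q$ estimates the action value $Q^{\pi_o}$ of a deterministic policy $\pi_o$. This policy need not be optimal, and the search has no access to it except through $\hat Q$. Define

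$$v(x)=\sum_{i<t}\gamma^ir(s_i,a_i)+\gamma^tQ^{\pi_o}(s_t,a_t),\qquad Y(x)=\sum_{i<t}\gamma^ir(s_i,a_i)+\gamma^t\hat Q(s_t,a_t).$$

Thus $v(x)$ is the return from playing $x$ and then following $\pi_o$. Extending $x$ by the action of $\pi_o$ leaves $v$ unchanged. The value of an exact $d$-step lookahead is

$$V_d=\max_{|x|=d+1}v(x)\ \ge\ V^{\pi_o}(s_0).$$

Vanilla TS maximizes $Y$ in place of $v$, plays the first action, and repeats from the next state.

**Search with a budget.** A query of a node returns $r(s_t,a_t)$ and $\hat Q(s_t,a_t)$. Repeating it returns the same numbers. A *search with budget $N$* is any randomized adaptive algorithm that makes at most $NH$ queries and outputs an action sequence. If $R$ is the discounted return of that sequence, the *loss* is $V^{\pi_o}(s_0)-\mathbb E R$.

## 3 Correcting an Unbounded Distribution Shift

We first show that a correction computed at the root is insufficient. We then analyze a correction computed along each path and turn it into an algorithm. All proofs are in Appendix A.

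### 3.1 Failure of corrections at the root

**Assumption 1.** For every node $x=(a_0,\dots,a_t)$,
$$\hat Q(s_t,a_t)=Q^{\pi_o}(s_t,a_t)+\sigma(x)\xi(x),$$
where the $\xi(x)$ are independent standard normal variables and the numbers $\sigma(x)>0$ are unknown.

**Assumption 2.** Call $x$ *on-distribution* if $|x|\ge\tau$ and its last $\tau$ actions agree with $\pi_o$. Every such node has $\sigma(x)=\sigma_o$.

The model of [1] assigns variances according to the action at the root of the current search. To describe one network over many decisions, we attach them to the nodes. The motivation is the same: training data come from $\pi_o$, so following $\pi_o$ leads back to familiar states. The integer $\tau$ is the time this takes. We assume nothing about the remaining variances or about the arrangement of true values.

**Proposition 3.1.** *Fix $A$, $\gamma$, $\sigma_o$ and $d\ge2$. There is an instance with $\tau=1$ on which the greedy agent of $\hat Q$, vanilla TS of depth $d$, and BCTS of depth $d$ with its Bellman-error penalty all have loss at least $0.4H$.*

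From now on, write $L=\log N$. Asymptotic statements keep $A$ and $\sigma_o$ fixed and refer to

$$N\to\infty,\qquad L=o(H),\qquad \log\log H=o(L),\qquad 1\le\tau\le\sqrt L. \tag{1}$$

The second condition says that exhaustive search reaches only a small part of the horizon. The third allows $H$ to be as large as $\exp(N^{o(1)})$.

### 3.2 Analysis of a single path

For $X\in\mathbb R^b$, let $\bar X$ be the mean of its coordinates and $\mathrm{sd}(X)^2=\frac1b\sum_k(X_k-\bar X)^2$. Define

$$S_\alpha(X)=\bar X-\sqrt{\alpha^2-1}\;\mathrm{sd}(X). \tag{2}$$

We apply this score to the values of $Y$ at $b$ consecutive nodes of a path. Consecutive values differ by

$$\gamma^t\big(r(s_t,a_t)+\gamma\hat Q(s_{t+1},a_{t+1})-\hat Q(s_t,a_t)\big),$$

so the penalty in (2) is a function of the Bellman errors along the path. Treating estimates at different depths as samples is an idea of [1, Prop. 3.6], where two depths are used.

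The first lemma bounds the chance that a poor path receives a good score.

**Lemma 3.2.** *Let $\alpha\ge2$. Let $X_1,\dots,X_b$ be independent Gaussians with nonpositive means and arbitrary positive variances. Then*
$$\Pr\big(S_\alpha(X)\ge0\big)\le7b^{3/2}\alpha^{2-b}.$$

A node has $A^b$ continuations of length $b$, so $\alpha$ slightly above $A$ keeps poor paths from multiplying.

The penalty also rejects some good paths. To quantify this, take a real $a>1$ and put $\kappa=\sqrt{a^2-1}$. For $u\in[0,\kappa]$, define $\nu=\nu_a(u)\in[1,a]$ and $E_a(u)$ by

$$u=\frac a\kappa\Big(\nu-\frac1\nu\Big),\qquad E_a(u)=\log\frac a\nu-\frac{(a^2-\nu^2)(1-\nu^{-2})}{2\kappa^2}. \tag{3}$$

Set $E_a(u)=0$ for $u>\kappa$.

**Lemma 3.3.** *Let $b\to\infty$, $\alpha\to A$ and $\rho\to1$. Let $X_1,\dots,X_b$ be independent Gaussians with common mean $u\ge0$ and standard deviations in $[1,\rho]$. Uniformly in $u$ and in these standard deviations:*

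*(i) $\Pr(S_\alpha(X)\ge0)\ge\exp\{-b(E_A(u)+o(1))\}$.*

*(ii) For large $b$ and $u\ge8A$, $\ \Pr(S_\alpha(X)<0)\le\exp\{-bu/(4A)\}$.*

So a good path with margin $u$ pays at most about $E_A(u)$ per step in log-probability. The area under this curve is the constant in our results.

**Lemma 3.4.** *The function $E_a$ is nonnegative and nonincreasing, and*
$$\int_0^\infty E_a(u)\,du=C(a):=\frac23\cdot\frac{(a-1)^{3/2}}{(a+1)^{1/2}}.$$

### 3.3 SBS: Studentized Beam Search

SBS alternates breadth-first expansion, as in Batch-BFS, with pruning by the score (2). Its parameters depend only on $A$, $\gamma$ and $N$:

$$b=\lceil\sqrt L\rceil,\qquad W=\lfloor NA^{-b}/8\rfloor,\qquad J=\lceil 2H(\log L)/b\rceil,\qquad \alpha^{b-2}=112\,b^{3/2}A^b.$$

Note that $\alpha\ge A$ and $\alpha\to A$.

> **Algorithm 1: SBS**
>
> Let $\mathcal B_0$ contain the empty sequence. For stages $j=1,\dots,J$:
>
> 1. Expand every member of $\mathcal B_{j-1}$ by $b$ full levels. The resulting nodes of depth $jb$ are the *candidates*.
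> 2. Score each candidate by $S_\alpha$, applied to $Y$ at the last $b$ nodes of its path.
> 3. Mark each candidate independently with probability $A^{-b}/2$.
> 4. Form $\mathcal B_j$ from the $W$ highest-scoring candidates and the marked candidates, keeping at most $3W$ of the latter.
>
> Output the member of $\mathcal B_J$ with the largest collected reward, continued arbitrarily.

Each stage makes at most $8WA^b\le N$ queries, and $J\le H$ for large $N$, so SBS respects the budget. Each tree level is one parallel batch. The marks let some paths survive while they return to the training distribution.

**Theorem 3.5.** *Under (1), let $d=\lfloor L/(2\log A)\rfloor$. Uniformly over all instances satisfying Assumptions 1 and 2, SBS achieves*
$$\mathbb ER\ \ge\ V_d-\big(C(A)+o(1)\big)\frac{\sigma_oH}{\log N}.$$
*In particular, its loss is at most $(C(A)+o(1))\,\sigma_oH/\log N$.*

To see where the constant comes from, imagine a threshold that falls by $\varepsilon\sigma_o$ per step. If the beam fills with scores above it, Lemma 3.2 implies that $N^{1-o(1)}$ paths really reach values above it. Each has an on-policy continuation whose margin after $t$ steps is at least $\varepsilon t$. That continuation survives with probability about
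$$\exp\Big\{-\int_0^\infty E_A(\varepsilon t)\,dt\Big\}=e^{-C(A)/\varepsilon}$$
or more. One of them therefore survives once $\varepsilon$ exceeds $C(A)/\log N$.

By conditioning, Theorem 3.5 also holds when the off-distribution variances are random and arbitrarily dependent, provided they are independent of $\xi$. This includes Cauchy and Student errors. The rate also persists under bounded systematic error.

**Proposition 3.6.** *Fix $\beta\ge0$, and add to each value of $\hat Q$ a deterministic bias $\beta(x)\le\beta$. On-distribution, require only $|\beta(x)|\le\beta$ and $\sigma(x)\le\sigma_o$. The same algorithm achieves*
$$\mathbb ER\ge V_d-\big(8A\log A+o(1)\big)\frac{(\sigma_o+\beta)H}{\log N}.$$

## 4 The Limit of Scalability

SBS never backtracks and spreads its queries evenly over depths. We now show that more flexible searches cannot do appreciably better.

The hard instances consist of combination locks. The advantage of the correct path grows linearly along a lock, while the variance of the wrong paths grows just fast enough to conceal it. Occasional exits keep the instance consistent with Assumption 2. They reduce the effective branching factor to
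$$A_\tau=A(1-1/A)^{1/\tau}.$$
Let $p_u$ and $q_\nu$ be the densities of $\mathcal N(u,1)$ and $\mathcal N(0,\nu^2)$.

**Lemma 4.1.** *Fix $\tau$ with $a=A_\tau>1$, and fix $G>0$. Let $\nu,\theta:[0,G]\to[1,\infty)$ be continuous, with $\theta$ nonincreasing. Put*
$$F(u)=\Big(1-\frac1{\theta(u)}\Big)\log a-\frac1{\theta(u)}\log\int p_u^{\theta(u)}q_{\nu(u)}^{1-\theta(u)},$$
*and suppose $I=\int_0^GF(u)\,du>0$. Under (1), every search with budget $N$ has loss at least $(I-o(1))\sigma_oH/L$ on some instance satisfying Assumptions 1 and 2. In that instance $\pi_o$ is optimal and $\sigma_o\le\sigma(x)\le\sigma_o\max\nu$.*

A suitable choice of $\nu$ and $\theta$ turns $F$ into the curve $E_a$ from the upper bound. Let $\mathrm{Loss}^*$ be the infimum, over searches with budget $N$, of the worst-case loss under Assumptions 1 and 2. The searches may know $\sigma_o$ and $\tau$.

**Theorem 4.2.** *Under (1),*
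$$C(A)-\frac1\tau-o(1)\ \le\ \frac{\log N}{\sigma_oH}\,\mathrm{Loss}^*\ \le\ C(A)+o(1).$$
*For fixed $\tau$, the left side can be replaced by $C(A_\tau)-o(1)$. If $\tau\to\infty$, however slowly, then*
$$\mathrm{Loss}^*=\big(1+o(1)\big)\,\frac23\cdot\frac{(A-1)^{3/2}}{(A+1)^{1/2}}\cdot\frac{\sigma_oH}{\log N}.$$
*All these statements remain true if $\pi_o$ is required to be optimal and $\sigma_o\le\sigma(x)\le A\sigma_o$.*

The last sentence shows that the damage from distribution shift saturates. Allowing unbounded noise gives the same bounds as allowing noise $A$ times the on-policy level. For comparison, we also solve the problem without shift.

**Proposition 4.3.** *If $\sigma(x)=\sigma_o$ at every node, the minimax loss under (1) is*
$$\big(C_0(A)+o(1)\big)\frac{\sigma_oH}{\log N},\qquad C_0(A)=\frac{\sqrt2}3(\log A)^{3/2}.$$
*It is attained by Algorithm 1 with the penalty removed.*

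These instances satisfy Assumption 2 for every $\tau$. Hence the order $\sigma_oH/\log N$ is optimal in all cases, including $A=2$, $\tau=1$. For $A=4$ the constants $C_0(A)$ and $C(A)$ are $0.77$ and $1.55$. For $A=18$, the full Atari action set, they are $2.32$ and $10.72$. For large $\tau$, matching the guarantee of budget $N$ without shift therefore requires a budget of about $N^{C(A)/C_0(A)}$.

## 5 Related work

The closest work is [1], from which we take the problem, the Gaussian model of distribution shift and the use of Bellman errors to measure noise. Dalal et al. [2] analyze one beam-selection step with a common variance and two quality classes, and suggest bias correction as future work. Joo and Klabjan [3] prove failure bounds over several steps for greedy and beam search, and propose a robust selection rule. Their bounds concern those particular algorithms. For a single decision, Mahdian et al. [6] minimize regret within a constant factor when the noise laws are known, and Oren et al. [7] design a policy-improvement operator for heteroscedastic Gaussian errors.

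With a uniform error bound $\epsilon$, lookahead of depth $h$ achieves loss of order $\epsilon H/h$ [4]; see also [5]. Among $N$ Gaussian leaves the largest error can be of order $\sigma_{\max}\sqrt{\log N}$, so for fixed $A$ this approach gives order $\sigma_{\max}H/\sqrt{\log N}$. Theorem 3.5 replaces $\sigma_{\max}$ by $\sigma_o$ and removes the square root. Guarantees for language-model search use different models: coverage and mean-square reward error [8], an additional likelihood gap between prefixes [9], or multiplicative value error with a sampling objective [10].

Persistent noise on trees has been studied for directional advice [11] and for detecting a path of elevated mean [12]. Pemantle [13] bounds the cost of finding a good path under independent random rewards.

Several of our tools have earlier origins. The score (2) is a Student lower confidence bound, related to sample-variance penalization [14]. The robustness of Student's test to unequal variances is due to Bakirov and Székely [15]. Lemma 3.2 is a large-deviation statement of that kind, which we prove directly with a product of e-values [16]. Combination locks are a standard hard instance in reinforcement learning. The moments in Lemma 4.1 follow the Rényi-divergence approach to strong converses that began with Arimoto [17], here with an order that changes along the path.

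## 6 Discussion

In this model, reliable search needs neither an uncertainty network nor a bound on the off-policy variance. The Bellman errors along a path contain enough information. The coefficient that SBS places on them is close to $A$, much larger than the $\sqrt{2\log A}$ suggested by extreme-value theory with known variances.

The results have limits. For fixed $\tau$, a gap of less than $1/\tau$ remains in the constant. Transitions are deterministic, and errors shared between states are covered only through the bounded bias of Proposition 3.6. SBS spends its budget before acting. The guarantees are asymptotic, their error terms decay slowly, and we report no experiments.

**Broader Impact.** This work is theoretical. Its guarantees should not be read as safety certificates for networks whose errors violate the model.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

Let action $0$ pay $1$ and all other actions pay $0$, and let $\pi_o\equiv0$. Set $\sigma(x)=\sigma_o$ if the last action of $x$ is $0$, and $\sigma(x)=M^{|x|}$ otherwise. Fix a time $t$ and let $M\to\infty$.

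The search compares nodes of depth $t+d+1$. Of these, $(A-1)A^d\ge4$ have standard deviation $M^{t+d+1}$. They are split equally among the root actions, and their noise is independent of earlier decisions. Everything else entering the decision is $O(M^{t+2})$ in probability. This includes the BCTS penalty, which uses only Bellman errors at the root.

With probability at least $\frac{15}{16}(1-\frac1A)\ge\frac{15}{32}$, the largest of the dominant errors is positive and lies below a nonzero root action. Both searches therefore err at time $t$ with probability at least $15/32-o(1)$. The greedy agent errs with probability tending to $1-2^{-(A-1)}\ge1/2$. By Fatou's lemma, each loss has lower limit at least $15H/32>0.4H$. ∎

### A.2 Proof of Lemma 3.2

Let $f(y)=\exp\{\frac12-\frac{\alpha^2}2(y-1)^2\}$. If $Z\sim\mathcal N(\mu,s^2)$ with $\mu\le0$, put $w=\alpha/\sqrt{1+\alpha^2s^2}$. A Gaussian integral gives

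$$\mathbb Ef(Z)=\frac w\alpha\,e^{(1-w^2(1-\mu)^2)/2}\le\frac1\alpha\,we^{(1-w^2)/2}\le\frac1\alpha. \tag{4}$$

Suppose $S_\alpha(X)\ge0$. Almost surely $X\neq0$, so $\bar X>0$. The quadratic $\Phi(z)=\sum_k(zX_k-1)^2$ is minimized at $z_*=\sum_kX_k/\sum_kX_k^2>0$. Moreover,

$$\Phi(z_*)=\frac{b\,\mathrm{sd}(X)^2}{\bar X^2+\mathrm{sd}(X)^2}\le\frac b{\alpha^2},\qquad \Phi(z)\le\Phi(z_*)+b\Big(\frac z{z_*}-1\Big)^2,$$

where the second inequality uses $z_*^2\sum_kX_k^2\le b$.

Let $\delta=1/(\alpha\sqrt b)\le1/2$. For every $z\in[z_*,(1+\delta)z_*]$ we have $\alpha^2\Phi(z)\le b+1$. Hence some $k$ satisfies $(zX_k-1)^2\le1/2$, and so $zX_k\in[\frac14,\frac74]$. Also, $\prod_{j\ne k}f(zX_j)\ge e^{(b-1)/2-(b+1)/2}=e^{-1}$. Therefore

$$\frac{\log(1+\delta)}e\,\mathbf 1\{S_\alpha(X)\ge0\}\le\sum_k\int_0^\infty\mathbf 1\Big\{zX_k\in\big[\tfrac14,\tfrac74\big]\Big\}\prod_{j\ne k}f(zX_j)\,\frac{dz}z.$$

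By independence, (4) and Tonelli's theorem, the right side has expectation at most $b\alpha^{1-b}\log7$. The lemma follows from $\log(1+\delta)\ge0.8\delta$ and $(e\log7)/0.8<7$. ∎

### A.3 Proof of Lemma 3.3

For $a,u,\nu$ as in (3), let $\tilde p_u=\mathcal N(\kappa\nu/a,\ \nu^2/a^2)$. Since $\kappa\nu/a-u=(a^2-\nu^2)/(a\kappa\nu)$,

$$\mathrm{KL}(\tilde p_u\|p_u)=\log\frac a\nu+\frac12\Big[\frac{\nu^2}{a^2}-1+\frac{(a^2-\nu^2)^2}{a^2\kappa^2\nu^2}\Big]=E_a(u). \tag{5}$$

**(i)** Take $a=A$. The probability is nondecreasing in $u$, so we may assume $u\le\kappa$. Let $P$ be the law of $X$. Fix $\eta\in(0,1)$, and let $\tilde P$ be the law of $b$ independent samples of $\tilde p_u$, each increased by $\eta$.

Under $\tilde P$, the score $S_\alpha$ converges to $\eta$ in probability, uniformly in $\nu\in[1,A]$. By (5), $\mathrm{KL}(\tilde P\|P)\le b(E_A(u)+O(\eta)+o(1))$, again uniformly. The data-processing inequality gives

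$$\tilde P(S_\alpha\ge0)\,\log\frac1{P(S_\alpha\ge0)}\le\mathrm{KL}(\tilde P\|P)+\log2.$$

Let $b\to\infty$ and then $\eta\to0$.

**(ii)** Write $\|e\|=(\frac1b\sum_ke_k^2)^{1/2}$. Since $\|e\|^2=\bar e^2+\mathrm{sd}(e)^2$, the Cauchy–Schwarz inequality gives

$$S_\alpha(u\mathbf 1+e)\ge u-\alpha\|e\|. \tag{6}$$

For large $b$ we have $\alpha\rho\le2A$. A negative score then requires $\|\xi\|>u/(2A)$, where $\xi$ is the standardized noise. Using $\mathbb Ee^{\xi_k^2/4}=\sqrt2$, we obtain for $u\ge8A$

$$\Pr\Big(\|\xi\|>\frac u{2A}\Big)\le2^{b/2}e^{-bu^2/(16A^2)}\le e^{-bu/(4A)}. \tag{7}$$

This proves (ii). ∎

### A.4 Proof of Lemma 3.4

In (3), $u$ increases with $\nu$, the function $E_a$ vanishes at $\nu=a$, and

$$\frac{dE_a}{d\nu}=-\frac{(a^2-\nu^2)(\nu^2+1)}{\kappa^2\nu^3}\le0.$$

Integration by parts gives

$$\int_0^\kappa E_a\,du=\frac a{\kappa^3}\int_1^a(a^2-\nu^2)(1-\nu^{-4})\,d\nu=\frac a{\kappa^3}\cdot\frac{2(a-1)^3(a+1)}{3a}=C(a).\qquad∎$$

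### A.5 Proof of Theorem 3.5

Fix $\eta\in(0,1)$ and put $\varepsilon=(1+\eta)C(A)/L$. Define thresholds, used only in the analysis, by

$$g_j=V_d-8A\sigma_o-\varepsilon\sigma_oH(1-\gamma^{jb}).$$

For $i\ge j$, they satisfy

$$g_j-g_i\ge\sigma_o\gamma^{ib}\,\varepsilon b(i-j),\qquad V_d-g_i\ge\sigma_o\gamma^{ib}(8A+\varepsilon bi). \tag{8}$$

Draw all noise and marks in advance, so that every node of depth $jb$ has a score and a mark indicator. Such a node *passes* if its score is at least $g_j$. Stage $j$ is *crowded* if more than $W$ candidates pass. A stage that is not crowded keeps every passing candidate.

The *witness* of a node $z$ is the infinite path that plays $z$ and then follows $\pi_o$. *Block $i$* consists of depths $(i-1)b+1,\dots,ib$. If $(i-1)b\ge|z|+\tau$, the witness is on-distribution throughout block $i$. Its $Y$-values there have mean $v(z)$ and standard deviations in $\sigma_o\gamma^{ib}[1,\gamma^{-b}]$. Since $\gamma^{-b}\to1$, Lemma 3.3 applies with margin $u=(v(z)-g_i)/(\sigma_o\gamma^{ib})$ whenever this is nonnegative.

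We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $(1+\delta)\mu$ with probability at most $e^{-\delta^2\mu/3}$, for $0<\delta\le1$. We now establish four events.

**(a) At every stage, at most $3W$ candidates are marked.** There are at most $4WA^b$ candidates, so the expected number of marks is at most $2W$. The failure probability per stage is at most $e^{-W/6}$.

**(b) At every stage, at most $W/2$ low candidates pass.** A candidate at stage $j$ is *low* if $v\le g_j$ at all $b$ nodes of its last block. Condition on the earlier stages. By Lemma 3.2 and the choice of $\alpha$, a low candidate passes with probability at most $A^{-b}/16$. The expected count is thus at most $W/4$. Different members of $\mathcal B_{j-1}$ contribute independent counts in $[0,A^b]$. The failure probability per stage is at most $\exp\{-W/(12A^b)\}$.

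**(c) Every rich stage has a lucky witness.** Call stage $j$ *rich* if at least $M=W/(2A^b)$ members of $\mathcal B_{j-1}$ have a descendant $z$ in block $j$ with $v(z)>g_j$. Fix one such $z$ for each of these members. Its witness is *lucky* if it is marked at depths $jb$ and $(j+1)b$ and passes at every depth $ib$ with $j+2\le i\le J$.

Richness and the choice of witnesses depend only on the instance and the earlier stages. Given those, the witnesses are lucky independently, because they lie in disjoint unexplored subtrees. Since $b\ge\tau$, Lemma 3.3 applies in block $j+k$ for each $k\ge2$. By (8), the margin there is at least $\varepsilon bk$.

By part (ii) of that lemma and $\varepsilon b^2\ge C(A)$, the blocks with $\varepsilon bk\ge8A$ have total failure probability $O(e^{-2b})$. There are at most $8A/(\varepsilon b)$ other blocks with $k\ge2$. By part (i) and Lemma 3.4, each witness is lucky with probability at least $q$, where

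$$\log\frac1q\le2\log(2A^b)+\sum_{k\ge1}bE_A(\varepsilon bk)+o(1/\varepsilon)\le\frac{C(A)}\varepsilon+o(L)=\frac L{1+\eta}+o(L).$$

As $M=N^{1-o(1)}$, the failure probability per stage is at most $e^{-Mq}\le\exp(-N^{\eta/3})$ for large $N$.

**(d) The witness of a fixed node attaining $V_d$ passes at every stage $i$ with $A^{ib}>W$.** For these stages, $(i-1)b\ge d+1+\tau$ when $N$ is large. By (8) and Lemma 3.3(ii), the total failure probability is $O(e^{-2b})$.

Since $J\le H\le\exp(N^{o(1)})$, all four events hold with probability $1-o(1/L)$. Assume that they do.

If no stage is crowded, the witness in (d) survives to $\mathcal B_J$. Indeed, stages with $A^{ib}\le W$ prune nothing, and it passes at all others.

Otherwise, let $j$ be the last crowded stage. By (b), more than $W/2$ of its candidates are not low, so the stage is rich. By (c), it has a lucky witness. That witness is kept at stages $j$ and $j+1$ by (a). It is kept at all later stages because it passes and they are not crowded.

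In both cases $\mathcal B_J$ contains a node with $v\ge g_J$. Its collected reward is at least $g_J-\gamma^{Jb}H\ge g_J-H/L^2$. Returns lie in $[0,H]$, so

$$\mathbb ER\ge V_d-\varepsilon\sigma_oH-8A\sigma_o-o(H/L).$$

Finally, $8A\sigma_o=o(H/L)$ by (1), and $\eta$ is arbitrary. ∎

### A.6 Proof of Proposition 3.6

Repeat A.5 with $\sigma_o+\beta$ in place of $\sigma_o$ and $8A\log A$ in place of $C(A)$. A node now passes stage $j$ if its score is at least $g_j+\beta\gamma^{(j-1)b}$. The $Y$-values in the last block of a low candidate have means at most this number, so (b) is unchanged.

Consider an on-distribution block $i$ of a witness with margin $u\ge8A$, in units of $(\sigma_o+\beta)\gamma^{ib}$. For large $N$ we have $\gamma^{-b}\le A$ and $\alpha\gamma^{-b}\le2A$. By (6), failure requires

$$u(\sigma_o+\beta)<3A\beta+2A\sigma_o\|\xi\|.$$

This implies $\|\xi\|>u/(2A)$, so (7) still applies. In (c), require a mark in place of a pass in every block $j+k$ with $\varepsilon bk<8A$. Then

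$$\log\frac1q\le\Big(\frac{8A}{\varepsilon b}+2\Big)\log(2A^b)+o(1)=\frac L{1+\eta}+o(L).$$

The rest of the proof is the same. ∎

### A.7 Proof of Lemma 4.1

Fix $\eta\in(0,1)$ and set

$$K=\lceil(1+\eta)GL/I\rceil,\qquad h=\lceil\log_A(3L)\rceil,\qquad m=A^h,\qquad c=\lceil G\sigma_o\rceil,\qquad \ell=h+K+c.$$

**Step 1: A random instance.** The tree is divided into *rooms*. Each starts at an *entrance*, and $s_0$ is an entrance. A room has three parts.

- In the *hall*, the first $h$ actions select one of $m$ locks.
- A *lock* has steps $k=1,\dots,K$. If $k\equiv1\pmod\tau$, action $0$ is an *exit* to a new entrance. All other actions are *digits*. Let $D_k\in\{A-1,A\}$ be the number of digits at step $k$.
- After $K$ digits comes a *corridor*, in which any $c$ actions lead to a new entrance.

This layout is fixed. Independently in each room, choose the set of *live* locks uniformly among the nonempty subsets. Give each live lock an independent uniform *key* of $K$ digits. Every corridor step following a key pays $G\sigma_o/c\le1$. All other rewards are zero.

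Let $\pi_o$ be an optimal policy. It is optimal to enter a key in every room, so all entrances have the same nonrandom value

$$V=\frac{G\sigma_o}c\cdot\frac{\gamma^{h+K}+\dots+\gamma^{\ell-1}}{1-\gamma^\ell}=(1+o(1))\frac{G\sigma_oH}K=(1+o(1))\frac{I\sigma_oH}{(1+\eta)L}. \tag{9}$$

A hall or lock node on the way to a key has $Q^{\pi_o}=\gamma^{-(i-1)}V$ if it is the $i$-th action in its room. Every other hall or lock node has $Q^{\pi_o}=\gamma^jV$. Here $j\le h+\tau+c$ is the least number of actions, including this one, needed to reach an entrance. It depends only on the layout.

Put $\nu_k=\nu(Gk/K)$ and $\theta_k=\theta(Gk/K)$. A digit node at step $k$ that is not on a key has $\sigma(x)=\nu_k\sigma_o$. All other nodes have $\sigma(x)=\sigma_o$.

To verify Assumption 2, take a digit node at step $k$ whose last $\tau$ actions are optimal. These include a digit at a step $k'\le k$ of the same lock where an exit was available. Off a key, the exit has value $\gamma V$ and every digit has value at most $\gamma^2V$. So the state before step $k'$ was on the way to a key. Optimal actions stay on that key, and hence the node has $\sigma(x)=\sigma_o$.

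**Step 2: Reduction to one room.** Modify the search so that it also queries the first $\lceil2H\log L\rceil$ nodes of its output. Before any query, let it query all unqueried ancestors in the same room, in order. Let it never repeat a query. It now makes at most $\ell(NH+\lceil2H\log L\rceil)=N^{1+o(1)}H$ queries.

Call a room *opened* if the last node of one of its keys is queried. Then

$$R\le G\sigma_o\cdot\#\{\text{opened rooms}\}+H/L^2.$$

We claim that for each room, with $n$ denoting the number of queries made in it,

$$\Pr(\text{opened})\le N^{-1-\eta+o(1)}\,\mathbb En, \tag{10}$$

uniformly over rooms and searches. Summing (10) over rooms gives $\mathbb ER\le N^{-\eta+o(1)}H+H/L^2=o(H/L)$. By (9), some instance then has loss at least $(I/(1+\eta)-o(1))\sigma_oH/L$. Since $\eta$ is arbitrary, this proves the lemma.

To prove (10), condition on the search's coins and on all randomness outside the room. Answers outside the room do not depend on its keys or noise, because all entrances have value $V$. The conditioning therefore determines whether the room is ever queried. We may assume that it is, so $n\ge1$.

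**Step 3: Change of measure.** Fix a lock $i$, a nonempty set $U$ of other locks, and their keys. Let $P_0$ be the law of the answers when exactly $U$ is live. Let $P_y$ be their law when lock $i$ is also live, with key $y$.

Until the last node of $y$ has been queried, the two laws differ only at the $h$ hall nodes leading to lock $i$ and the $K$ nodes of $y$. Center the answers at their $P_0$-means and divide by $\sigma_o$. At each hall node, the change is from $\mathcal N(0,1)$ to $\mathcal N(\Delta,1)$ with $\Delta=O((\log L)/L)$. At step $k$ of the key, it is from $q_{\nu_k}$ to $p_{u_k}$, where

$$u_k=\frac V{\sigma_o}\big(\gamma^{-(h+k-1)}-\gamma^{j_k}\big)=\frac{Gk}K+o(1)$$

uniformly in $k$. Here $j_k=O(\log L)$ is the distance from Step 1 for a digit node at step $k$.

Let $w_0$ be the likelihood ratio of the $h$ hall answers. For a string $z$ of $k$ digits in lock $i$, with normalized answers $X_1,\dots,X_k$ along it, put

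$$w(z)=w_0\prod_{j=1}^k\frac{p_{u_j}(X_j)}{D_j\,q_{\nu_j}(X_j)}.$$

Let $Z_k$ be the set of queried strings of length $k$. The empty string stands for the last hall node. Changing measure at the time $y$ is queried, and averaging over $y$, gives

$$\operatorname{avg}_yP_y(y\text{ is queried})=\mathbb E_0\sum_{z\in Z_K}w(z). \tag{11}$$

**Step 4: Contraction of moments.** For $\theta\ge1$, define

$$M_k(\theta)=\Big(\frac1{\mathbb E_0n}\,\mathbb E_0\sum_{z\in Z_k}w(z)^\theta\Big)^{1/\theta}.$$

Since $|Z_k|\le n$, this is an $L^\theta$ norm for a measure of mass at most one. It is therefore nondecreasing in $\theta$.

When the search decides to query a string of length $k$, it has seen all answers that determine the parent's weight. Under $P_0$, the new answer has law $q_{\nu_k}$ independently of the history. Each parent has $D_k$ digit children, and each is queried at most once. Consequently,

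$$M_k(\theta)^\theta\le D_k^{1-\theta}\Big(\int p_{u_k}^\theta q_{\nu_k}^{1-\theta}\Big)M_{k-1}(\theta)^\theta.$$

The integral is finite because $\nu_k\ge1$. Apply this with $\theta=\theta_k$, and use $\theta_1\ge\dots\ge\theta_K\ge1$. We obtain

$$M_K(1)\le M_0(\theta_1)\exp\Big\{-\sum_{k=1}^K\Big[\Big(1-\frac1{\theta_k}\Big)\log D_k-\frac1{\theta_k}\log\int p_{u_k}^{\theta_k}q_{\nu_k}^{1-\theta_k}\Big]\Big\}.$$

The partial sums of $\log D_k-\log a$ are bounded, and $1-1/\theta_k$ is monotone and bounded. By summation by parts, replacing $D_k$ by $a$ changes the exponent by $O(1)$. By continuity and Riemann summation, the sum then equals

$$\frac KG\,I+o(K)=(1+\eta)L+o(L).$$

Also $M_0(\theta_1)\le(\mathbb E_0w_0^{\theta_1})^{1/\theta_1}=e^{o(1)}$, because $\theta_1$ is bounded and the squared hall shifts sum to $o(1)$. So (11) is at most $N^{-1-\eta+o(1)}\,\mathbb E_0n$.

**Step 5: Averaging.** The live sets $U$ and $U\cup\{i\}$ have the same prior probability. Average the last bound over $U$ and its keys, and add the probability that $i$ is the only live lock. This gives

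$$\Pr(\text{lock }i\text{ is live and its key is queried})\le N^{-1-\eta+o(1)}\,\mathbb En+\frac1{2^m-1}.$$

Since $m\ge3L$ and $n\ge1$, the last term is at most $N^{-2}\,\mathbb En$ for large $N$. Summing over the $m=O(L)$ locks proves (10). ∎

### A.8 Proof of Theorem 4.2

The upper bound is Theorem 3.5. For the lower bound, first fix $\tau$ and put $a=A_\tau$. If $a=1$, then $C(a)=0$ and there is nothing to prove, since the loss is nonnegative when $\pi_o$ is optimal. Otherwise, fix $\delta\in(0,\kappa)$ and apply Lemma 4.1 with

$$G=\kappa=\sqrt{a^2-1},\qquad\nu(u)=\nu_a(\max\{u,\delta\}),\qquad\theta(u)=\frac{a^2-1}{\nu(u)^2-1}.$$

Then $1<\nu\le a\le A$, and $\theta\ge1$ is nonincreasing.

For $u\ge\delta$, the density proportional to $p_u^\theta q_\nu^{1-\theta}$ is Gaussian. Its precision is $\theta+(1-\theta)/\nu^2=a^2/\nu^2$, and its mean is $\theta u\nu^2/a^2=\kappa\nu/a$. It is therefore the density $\tilde p_u$ from A.3. Taking logarithms and integrating against $\tilde p_u$ gives

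$$-\log\int p_u^\theta q_\nu^{1-\theta}=\theta\,\mathrm{KL}(\tilde p_u\|p_u)+(1-\theta)\,\mathrm{KL}(\tilde p_u\|q_\nu).$$

The second moment of $\tilde p_u$ is $\nu^2$, so $\mathrm{KL}(\tilde p_u\|q_\nu)=\log a$. With (5), this yields $F(u)=E_a(u)$.

For $u<\delta$, both $\theta$ and $\nu$ are constant. Completing the square shows that $\int p_u^\theta q_\nu^{1-\theta}$ is proportional to
$$\exp\Big\{\frac{\theta(\theta-1)u^2}{2(\theta\nu^2+1-\theta)}\Big\},$$
so $F(u)\ge F(\delta)\ge0$. By Lemma 3.4 and $E_a\le\log a$, we get $I\ge C(a)-\delta\log a$. Letting $\delta\to0$ gives the constant $C(A_\tau)$.

Next, $C'(a)=r-r^3/3\le2/3$, where $r=\sqrt{(a-1)/(a+1)}$. Moreover,

$$A-A_\tau\le\frac A\tau\log\frac A{A-1}\le\frac{2\log2}\tau.$$

Hence $C(A_\tau)>C(A)-1/\tau$.

Finally, an instance satisfying Assumption 2 for one value of $\tau$ satisfies it for all larger values. If $\tau$ varies with $N$, apply the result for fixed values to $\min\{\tau,\tau_0\}$ and let $\tau_0\to\infty$. ∎

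### A.9 Proof of Proposition 4.3

For the upper bound, repeat A.5 with the block mean as the score. Define $\lambda>0$ by $b\lambda^2/2=b\log A+\log16$, so that $\lambda\to\sqrt{2\log A}$. A node passes stage $j$ if its score is at least $g_j+\lambda\sigma_o\gamma^{(j-1)b}$. A low candidate passes with probability at most $e^{-b\lambda^2/2}=A^{-b}/16$, as required in (b).

The score of a witness is Gaussian. Standard Gaussian tail bounds give both conclusions of Lemma 3.3 for its probability of passing, with $E_A(u)$ replaced by $\frac12(\sqrt{2\log A}-u)_+^2$. This function is nonincreasing and has integral $(2\log A)^{3/2}/6=C_0(A)$. The rest of A.5 applies with $C_0(A)$ in place of $C(A)$.

For the lower bound, apply Lemma 4.1 with any fixed $\tau\ge2$ and

$$\nu\equiv1,\qquad G=\sqrt{2\log A_\tau},\qquad\theta(u)=\frac G{\max\{u,\delta\}},\qquad 0<\delta<G.$$

All nodes of the resulting instance have standard deviation $\sigma_o$. Here
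$$F(u)=\Big(1-\frac1\theta\Big)\frac{G^2}2-(\theta-1)\frac{u^2}2,$$
which equals $(G-u)^2/2$ for $u\ge\delta$ and is nonnegative for $u<\delta$. Letting $\delta\to0$ gives $I\to G^3/6$. Letting $\tau\to\infty$ then gives $C_0(A)$. ∎
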